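# Routing with Scalars: ZipMoE-I Fits Every Permutation with $\Theta(d^{4/3})$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ZipMoE-I layer is a rank-$r$ matrix cut into $K\times K$ blocks, each rescaled by one trainable scalar. It is known to be more expressive than low-rank factorization, but its standing against Monarch matrices and against its own richer variants has been open. We show that the scalars can act as a router. If the ranks of a target's blocks sum to at most $\Delta$ along every block row and block column, then ZipMoE-I with $r=O(\Delta)$ approximates the target arbitrarily well. Hence one layer with $O(k^{2/3}d^{4/3})$ parameters fits every $d\times d$ matrix with $k$ nonzeros per row and column. No parameterization of degree three does better, even with weight sharing. On permutations ZipMoE-I needs $\Theta(d^{4/3})$ parameters, while ZipMoE-II, ZipMoE-III and all two-factor layers need $\Omega(d^{3/2})$. We also determine the exact rank at which ZipMoE-I can approximate every Monarch matrix.

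## 1 INTRODUCTION

Fully connected layers hold most of the parameters of large neural networks, and many structured matrices have been proposed to replace them. Choosing among these requires an answer to a basic question: for a given number of parameters, which linear maps can each structure fit?

Chen et al. (2026) introduced the ZipMoE family and showed that its simplest member, ZipMoE-I, raises the attainable rank from $r$ to $Kr$ at the cost of $K^2$ scalars. They computed its optimal test error when the nonzero blocks of the target follow certain restricted patterns. They left open the comparison with Monarch and Kronecker layers, and the corresponding analysis of ZipMoE-II and ZipMoE-III. Their experiments also pose a puzzle: on a random permutation, the variant with the least expressive mixing reached by far the lowest loss.

High rank does not resolve this puzzle. ZipMoE-I sends all $r$ hidden channels through the same mixing matrix, whereas a permutation must send different channels to different places. We show that this obstacle disappears in the limit. When the channels have different scales, one scalar per block selects which of them survive in that block. Choosing the scales turns out to be a scheduling problem.

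Our contributions are the following.

- **A routing theorem.** ZipMoE-I approximates every block low-rank matrix, for any distribution of ranks over the blocks, with $r$ proportional to the largest row or column sum of those ranks (Theorem 1).
- **The exact threshold for Monarch.** ZipMoE-I approximates all matrices with blocks of rank $\rho$ if and only if $r\ge(2K-1)\rho$. Representing them exactly requires $r\ge K^2\rho$ (Theorem 2).
- **Optimality on sparse targets.** ZipMoE-I is optimal, up to a constant factor, among all parameterizations of degree three. On permutations it is polynomially more parameter-efficient than the other two variants (Theorem 3).
- **Explicit constructions.** For a random permutation, a greedy algorithm uses $23d^{4/3}$ parameters. With polynomially bounded weights, $O(d^{4/3+\delta})$ parameters suffice for any fixed $\delta>0$ (Theorem 4).

Section 2 discusses earlier work, Section 3 states the main results, and Section 4 treats the random permutation task. Sections 5 and 6 conclude. The theorems are proved in the appendices.

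## 2 RELATED WORK

**Structured Matrices.** Up to a fixed reordering of coordinates, Monarch matrices (Dao et al., 2022) are the matrices whose blocks all have low rank. BLAST (Lee et al., 2024), which has the form of ZipMoE-II, contains them by giving each channel its own mixing matrix. Butterfly products represent every permutation with $O(d\log d)$ parameters but use logarithmically many factors (Dao et al., 2020). For switching networks of depth three that route all permutations, Pippenger and Yao (1982) proved the bounds $\Omega(d^{4/3})$ and $O(d^{4/3}\log^{1/3}d)$. That sets of structured matrices need not be closed is usually studied as an obstacle to training (Le et al., 2023). Here it is the source of the gain.

**Degenerations and Lower Bounds.** Removing unwanted terms by powers of a small parameter goes back to Bini et al. (1979). For equal block ranks, our construction is a version of Strassen's (1987) degeneration of the matrix multiplication tensor to a diagonal tensor. For $\rho=1$, the necessity of $r\ge 2K-1$ can also be derived from Kopparty et al. (2020). The midpoint construction of Appendix D follows Behrend (1946) and Ruzsa and Szemerédi (1978). The new difficulty in Theorem 1 is that the target prescribes which terms must survive, with arbitrary pattern and multiplicities. Our lower bound for polynomial parameterizations is an approximate version of the dimension argument of Shoup and Smolensky (1996); see also Kumar and Volk (2019).

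**Scheduling and Discrepancy.** For acyclic job shops with unit tasks, Leighton et al. (1994) obtained schedules of length linear in the load by choosing delays at successively finer scales. For tasks of different lengths with preemption, Feige and Scheideler (2002) came within a doubly logarithmic factor of the load. Lemma 2 uses the same multiscale idea and removes that factor. It chooses the delays using the Komlós bound, proved by Guo et al. (2026) and simplified by Karingula and Lovett (2026).

## 3 MAIN RESULT

### 3.1 Model Description

**ZipMoE Variants** Let $K$ divide $d_1$ and $d_2$, and cut each $W\in\mathbb R^{d_2\times d_1}$ into $K\times K$ equal blocks $W_{ij}$. A ZipMoE layer has blocks $U_iM_{ij}V_j$, where $U_i\in\mathbb R^{d_2/K\times r}$ and $V_j\in\mathbb R^{r\times d_1/K}$. We call the $r$ inner coordinates *channels*.

- In **ZipMoE-I**, $M_{ij}=a_{ij}I_r$. We call the scalars $a_{ij}$ *gates*. The layer has $(d_1+d_2)r+K^2$ parameters.
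- In **ZipMoE-II**, $M_{ij}$ is diagonal, giving $(d_1+d_2)r+K^2r$ parameters.
- In **ZipMoE-III**, $M_{ij}$ is diagonal plus rank one, giving $(d_1+d_2)r+3K^2r$ parameters.

Let $\mathcal Z(K,r)$ be the set of ZipMoE-I matrices and $\overline{\mathcal Z}(K,r)$ its closure.

**Test Error** For $x\sim\mathcal N(0,I)$ we have $\mathbb E\|\hat Wx-Wx\|_2^2=\|\hat W-W\|_F^2$. Following Chen et al. (2026), the test error of a layer on a target $W$ is the infimum of this quantity over the layer's weights. We write $R_{\mathrm I}(W)$ for the test error of ZipMoE-I, and say that a layer *fits* $W$ if its test error is zero. Thus ZipMoE-I fits exactly the matrices in $\overline{\mathcal Z}(K,r)$.

**Load** A *table* is a $K\times K$ array $(\rho_{ij})$ of nonnegative integers. Its *load* is the largest of its row and column sums. We write $\Delta(W)$ for the load of the table $(\operatorname{rank}W_{ij})$.

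### 3.2 Expressivity Analysis

**Theorem 1** (Routing with scalars, proof in Appendix A). *There is an absolute constant $C$ such that the following hold for all $K$ and $W$.*

*(i) If $r\ge C\Delta(W)$, then $W\in\overline{\mathcal Z}(K,r)$.*

*(ii) Suppose the blocks in each block row have independent column spaces, and the blocks in each block column have independent row spaces. Then $W\in\overline{\mathcal Z}(K,r)$ implies $r\ge\Delta(W)$.*

*Remark 1.* The mechanism is visible for $K=2$ and $W_{ij}=u_{ij}v_{ij}^\top$. Take

$$U_1=(u_{11}/\eta,\ u_{12},\ 0),\qquad U_2=(0,\ u_{21},\ u_{22}/\eta),$$
$$V_1=(v_{11},\ v_{21},\ 0)^\top,\qquad V_2=(0,\ v_{12},\ v_{22})^\top,$$

with $a_{11}=a_{22}=\eta$ and $a_{12}=a_{21}=1$. The off-diagonal blocks share the middle channel and are exact. That channel leaks into the diagonal blocks, but only at order $\eta$.

When all blocks have the same rank, the threshold can be found exactly.

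**Theorem 2** (Exact thresholds, proof in Appendix B). *Let $\mathcal B_\rho$ be the set of matrices whose blocks all have rank at most $\rho$, and assume $K^2\rho\le\min\{d_1,d_2\}$.*

*(i) $\mathcal B_\rho\subseteq\overline{\mathcal Z}(K,r)$ if and only if $r\ge(2K-1)\rho$.*

*(ii) $\mathcal B_\rho\subseteq\mathcal Z(K,r)$ if and only if $r\ge K^2\rho$.*

*The "if" parts hold without the assumption on the dimensions.*

*Remark 2.* The Monarch parameterization of $\mathcal B_\rho$ uses $(d_1+d_2)K\rho$ parameters and as many multiplications. Under the assumption of Theorem 2, ZipMoE-I therefore does at least as well as Monarch on every target, using at most twice the parameters and three times the multiplications.

A single layer also fits every butterfly with three factors.

**Corollary 1.** *Let $d=q^3$, and index rows and columns lexicographically by triples in $[q]^3$. Every matrix of the form*

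$$W_{i_1i_2i_3,\,j_1j_2j_3}=X_{i_1i_2i_3,\,j_1}\;Y_{i_1i_2,\,j_1j_2}\;Z_{i_1,\,j_1j_2j_3}$$

*lies in $\overline{\mathcal Z}(q^2,2q-1)$. This layer has fewer than $5d^{4/3}$ parameters.*

*Proof.* Without the factor $Y$, each block of the $q\times q$ partition has rank at most one. By Theorem 2 that matrix lies in $\overline{\mathcal Z}(q,2q-1)\subseteq\overline{\mathcal Z}(q^2,2q-1)$. The gates absorb $Y$. □

With complex weights, the corollary covers the discrete Fourier transform with rows and columns in digit-reversed order.

### 3.3 Theoretical Comparison: Least Squares Regression

Let $\tau_s(X)=\sum_{l>s}\sigma_l^2(X)$. Chen et al. (2026) proved the lower bound $R_{\mathrm I}(W)\ge\sum_{i,j}\tau_r(W_{ij})$. We obtain upper bounds of the same form for every target.

**Corollary 2.** *For every $W$ and every table $(\rho_{ij})$ of load at most $r/C$,*

$$R_{\mathrm I}(W)\le\sum_{i,j}\tau_{\rho_{ij}}(W_{ij}).$$

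*The same bound holds for the constant table $\rho_{ij}=\lfloor r/(2K-1)\rfloor$.*

*Proof.* Truncate the singular value decomposition of each block and apply Theorem 1 or 2. □

We now compare ZipMoE-I with all other shallow layers. A *parameterization of degree $D$* is a map $F:\mathbb R^m\to\mathbb R^{d\times d}$ whose entries are polynomials of degree at most $D$. This allows arbitrary wiring, weight sharing and frozen matrices. Low-rank factorization, Monarch, and sums of Kronecker products $A\otimes B$ have degree two. ZipMoE-I has degree three.

Let $P_k$ be the random $d\times d$ matrix consisting of a $k\times k$ array of independent uniform permutation matrices of order $d/k$. It has $k$ ones in each row and column, and $P_1$ is a uniform random permutation.

**Theorem 3** (Sparse targets, proof in Appendix C). *Let $k\le d$ be powers of two, and fix $\gamma\in(0,1]$.*

*(i) One ZipMoE-I layer with $O(k^{2/3}d^{4/3})$ parameters fits every $d\times d$ matrix with at most $k$ nonzeros in each row and column.*

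*(ii) For each $D$ there is $c=c(D,\gamma)>0$ with the following property. If $k\le cd$, then any parameterization of degree $D$ with $m\le c\,kd\,(d/k)^{1/D}$ parameters has test error at least $(1-\gamma)\|P_k\|_F^2$ on $P_k$, with probability at least $1-2^{-\gamma kd/2}$.*

*(iii) If ZipMoE-II or ZipMoE-III has test error at most $(1-\gamma)d$ on some orthogonal matrix, then it has at least $2\sqrt2\,\gamma d^{3/2}$ parameters.*

*(iv) If $\mathcal Z(K,r)$ itself contains every permutation matrix, then the layer has at least $2d^{3/2}$ parameters.*

For $D=3$, Item (ii) matches Item (i). Table 1 summarizes the case $k=1$.

| Parameterization | Number of parameters |
|---|---|
| Monarch, Kronecker, any map of degree two | $\Omega(d^{3/2})$ |
| ZipMoE-II, ZipMoE-III | $\Omega(d^{3/2})$ |
| Any map of degree three | $\Omega(d^{4/3})$ |
| **ZipMoE-I** | $\Theta(d^{4/3})$ |

Table 1: The lower bounds hold for explaining any fixed fraction of the variance of a random permutation. The upper bound gives zero test error on every permutation.

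## 4 THE RANDOM PERMUTATION TASK

The constant in Theorem 1 is large, and its construction uses exponentially large weights. For a random permutation, either drawback can be removed.

**Theorem 4** (Proof in Appendix D). *Let $d=q^3$ and $K=q^2$, and let $P$ be a uniform random permutation matrix. The following hold with probability tending to one as $q\to\infty$.*

*(i) A greedy construction gives $P\in\overline{\mathcal Z}(K,11q)$. This layer has $23d^{4/3}$ parameters.*

*(ii) Fix $\delta>0$. One ZipMoE-I layer with $O_\delta(d^{4/3+\delta})$ parameters achieves $\|\hat W-P\|_F^2\le\varepsilon$, for every $\varepsilon\in(0,1)$, with weights of magnitude at most $(d/\varepsilon)^{O_\delta(1)}$.*

These results agree with the ranking observed by Chen et al. (2026), in which ZipMoE-I comes first. Their experiment trains a two-layer ReLU network of fixed size, whereas our theorems concern the asymptotic capacity of one layer.

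## 5 CONCLUSION

One scalar per block is enough to route channels between blocks. For permutations, the rank condition $Kr\ge d$ is therefore the only obstruction for ZipMoE-I, up to a constant factor. The simplest variant matches Monarch on every target at twice the parameter count, and it is optimal among layers of degree three on sparse targets. These gains appear only in the closure, so an analysis of exactly representable matrices misses them.

## 6 LIMITATIONS AND FUTURE WORK

We prove that good weights exist, and do not show that gradient descent finds them. The exponent $4/3$ concerns parameters. Applying the gates as a dense matrix costs $\Theta(d^{5/3})$ multiplications, which falls to $O(d^{4/3})$ for a permutation if zero gates are skipped.

By Theorem 2, the weights must diverge on some targets as the error tends to zero. The optimal trade-off between their magnitude and $r$ is open. So are the best constant in Theorem 1, the cost of representing a *random* permutation exactly, and whether ZipMoE-II is polynomially better than ZipMoE-I on other targets.

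## References

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32.

Bini, D., Capovani, M., Romani, F., and Lotti, G. (1979). $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Information Processing Letters*, 8.

Chen, L., Axiotis, K., Fu, G., Wang, K., Bateni, M., and Mirrokni, V. (2026). ZipMoE: A theoretically-grounded mixture of experts approach for parameter-efficient deep learning. In *AISTATS*.

Dao, T., et al. (2020). Kaleidoscope: An efficient, learnable representation for all structured linear maps. In *ICLR*.

Dao, T., et al. (2022). Monarch: Expressive structured matrices for efficient and accurate training. In *ICML*.

Feige, U. and Scheideler, C. (2002). Improved bounds for acyclic job shop scheduling. *Combinatorica*, 22.

Guo, S., Fang, E. X., and Lu, J. (2026). Vector balancing and directional total variation. Preprint.

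Karingula, S. R. and Lovett, S. (2026). An elementary proof of the Komlós conjecture. Preprint.

Kopparty, S., Moshkovitz, G., and Zuiddam, J. (2020). Geometric rank of tensors and subrank of matrix multiplication. In *CCC*.

Kumar, M. and Volk, B. L. (2019). Lower bounds for matrix factorization. arXiv:1904.01182.

Le, Q.-T., Riccietti, E., and Gribonval, R. (2023). Does a sparse ReLU network training problem always admit an optimum? In *NeurIPS*.

Lee, C., Kwon, S. M., Qu, Q., and Kim, H.-S. (2024). BLAST: Block-level adaptive structured matrices for efficient deep neural network inference. In *NeurIPS*.

Leighton, F. T., Maggs, B. M., and Rao, S. B. (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14.

Pippenger, N. and Yao, A. C. (1982). Rearrangeable networks with limited depth. *SIAM Journal on Algebraic and Discrete Methods*, 3.

Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*.

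Shoup, V. and Smolensky, R. (1996). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376.

## A PROOF OF THEOREM 1

A *schedule of length $r$* for a table $(\rho_{ij})$ is a family of sets $Z_{ij}\subseteq[r]$ with $|Z_{ij}|=\rho_{ij}$ such that:

- **(S1)** if $j<j'$, every element of $Z_{ij}$ is smaller than every element of $Z_{ij'}$;
- **(S2)** for each $j$, the sets $Z_{1j},\dots,Z_{Kj}$ are pairwise disjoint.

This is a preemptive flow shop schedule: block rows are jobs, block columns are machines, and channels are time slots.

**Lemma 1.** *If $\operatorname{rank}W_{ij}\le\rho_{ij}$ for all $i,j$, and $(\rho_{ij})$ has a schedule of length $r$, then $W\in\overline{\mathcal Z}(K,r)$.*

**Lemma 2.** *Every table of load $\Delta$ has a schedule of length at most $C\Delta$.*

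**Proof of Item (i).** Combine the two lemmas.

**Proof of Item (ii).** Block row $i$ of a matrix in $\mathcal Z(K,r)$ factors through $U_i$, so it has rank at most $r$. The same holds for block columns, and these conditions pass to the closure. By hypothesis, the rank of each block row or block column of $W$ is the sum of the ranks of its blocks. □

### A.1 Proof of Lemma 1

Use the singular value decomposition, padded with zero terms, to write

$$W_{ij}=\sum_{z\in Z_{ij}}u_{iz}v_{jz}^\top,\qquad \|u_{iz}\|_2\le\|W\|_{\mathrm{op}},\quad\|v_{jz}\|_2\le1.$$

By (S1) and (S2), no vector $u_{iz}$ or $v_{jz}$ is defined twice. Set the remaining ones to zero.

By (S1), each $i$ admits a nondecreasing function $g_i:[r]\to[K]$ with $g_i(z)=j$ for all $z\in Z_{ij}$. Define

$$\alpha_i(1)=0,\qquad \alpha_i(z+1)=\alpha_i(z)+g_i(z)+g_i(z+1),\qquad f_{ij}(z)=\alpha_i(z)-2jz.$$

Suppose $\rho_{ij}>0$. Then $g_i^{-1}(j)$ is a nonempty interval $[z_-,z_+]$. The increment

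$$f_{ij}(z+1)-f_{ij}(z)=g_i(z)+g_i(z+1)-2j$$

is at most $-1$ for $z<z_-$, zero for $z_-\le z<z_+$, and at least $1$ for $z\ge z_+$. So $f_{ij}$ equals its minimum $\phi_{ij}$ on $[z_-,z_+]$, and exceeds it by at least $s$ at distance $s$ from this interval.

Fix $0<\eta\le1/2$ and choose the weights as follows:

- column $z$ of $U_i$ is $\eta^{\alpha_i(z)}u_{iz}$;
- row $z$ of $V_j$ is $\eta^{-2jz}v_{jz}^\top$;
- $a_{ij}=\eta^{-\phi_{ij}}$ if $\rho_{ij}>0$, and $a_{ij}=0$ otherwise.

Blocks with $\rho_{ij}=0$ are exact. For the others,

$$a_{ij}U_iV_j=\sum_{z\in[r]}\eta^{f_{ij}(z)-\phi_{ij}}\,u_{iz}v_{jz}^\top.$$

A channel $z\in[z_-,z_+]\setminus Z_{ij}$ has $g_i(z)=j$, so it lies in no $Z_{ij'}$ and $u_{iz}=0$. Hence the terms with $z\in[z_-,z_+]$ sum to $W_{ij}$. The other terms have total Frobenius norm at most $2\sum_{s\ge1}\eta^s\|W\|_{\mathrm{op}}\le4\eta\|W\|_{\mathrm{op}}$. Letting $\eta\to0$ proves the lemma. □

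### A.2 Proof of Lemma 2

We use the following known result, whose proof is recalled in A.3.

**Komlós bound.** *If $v_1,\dots,v_n\in\mathbb R^N$ have Euclidean norm at most one, then $\|\sum_i\epsilon_iv_i\|_\infty\le9\pi$ for some signs $\epsilon_i\in\{\pm1\}$.*

Assume $\Delta\ge1$. Round each positive entry up to a power of two; surplus slots can be discarded at the end. The new load is at most $2^L$ for some $L$ with $2^L\le4\Delta$.

A *task* is a pair $e=(i,j)$ with $\rho_e>0$. Its *class* $c(e)$ is defined by $\rho_e=2^{c(e)}$. If column $j$ has $n_{j,c}$ tasks of class $c$, then $\sum_c2^cn_{j,c}\le2^L$.

The plan is to give each task a window of length $2^L$ and halve it repeatedly. We keep the final windows ordered within each row and evenly spread within each column.

**Step 1: groups and gaps.** For $0\le l<L$ define

$$w_l(e)=\min\{1,\ 2^{-4(l-c(e))/3}\}.$$

List the tasks of a row in increasing order of column. Split the list greedily into consecutive *$l$-groups* of total $w_l$-weight at most one. Two adjacent groups together weigh more than one, so the row has at most $2\sum_ew_l(e)$ boundaries between $l$-groups. Moreover,

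$$\sum_l2^lw_l(e)\le\rho_e\Big(1+\sum_{h\ge0}2^{-h/3}\Big)\le6\rho_e.$$

Give the first task of each row the position $p_e^L=0$. For consecutive tasks $e,e'$ of a row, put

$$p_{e'}^L=p_e^L+\rho_e+\sum_{l:\ e,e'\text{ lie in different }l\text{-groups}}2^l.$$

The preceding estimates give $p_e^L+\rho_e\le13\cdot2^L$.

For $l=L-1,\dots,0$ we will choose a sign $\epsilon_G$ for each $l$-group $G$. For each $e\in G$ with $c(e)\le l$ we then set

$$p_e^l=p_e^{l+1}+2^l\,\frac{1+\epsilon_G}{2}.$$

The integer interval $J_e^l=[p_e^l,\,p_e^l+2^l)$ is one half of $J_e^{l+1}$. The *final window* $J_e=J_e^{c(e)}$ has length $\rho_e$ and lies in $[0,14\cdot2^L)$.

For any signs, the final windows in a row are disjoint and in order. To see this, consider consecutive tasks $e,e'$ at level $l$. If they share an $l$-group, both weigh less than one, so both have class below $l$ and they move equally. Otherwise $e$ moves at most $2^l$ further than $e'$, and their initial gap includes $2^l$.

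**Step 2: choosing the signs.** For $c\le l\le L$, let $N^l_{j,c}(t)$ count the tasks $e$ of class $c$ in column $j$ with $t\in J_e^l$. We choose the signs so that, for an absolute constant $C_1$,

$$N^l_{j,c}(t)\le2^{l-L}n_{j,c}+C_1\,2^{3(l-c)/4}\qquad\text{for all }t\in2^c\mathbb Z.\tag{1}$$

This is immediate for $l=L$. Assume it holds at level $l+1$.

Introduce a coordinate $(j,c,I)$ for each column $j$, each class $c\le l$, and each dyadic interval $I=(2^sx,\,2^s(x+1)]$ with $x\in\mathbb Z$ and $c\le s\le l$. Write $h=l-c$. Associate with each $l$-group $G$ a vector whose $(j,c,I)$ entry is

$$2^{-2h/3}(h+1)^{-1/2}$$

if $G$ contains a task $e$ of class $c$ in column $j$ with $p_e^{l+1}\in I$. All other entries are zero.

The tasks of $G$ lie in distinct columns, and each task of class at most $l$ produces $h+1$ nonzero entries. The squared norm of the vector is therefore at most $\sum_{e\in G}w_l(e)\le1$. Choose the signs $\epsilon_G$ by the Komlós bound.

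Fix $j$ and $c$, and give each task the sign of its group. Let $S(t)$ be the sum of the signs of the tasks of class $c$ in column $j$ with $p_e^{l+1}\in(t-2^l,t]$. For $t\in2^c\mathbb Z$, this interval is a disjoint union of at most $2(h+1)$ of the dyadic intervals above. Thus, for an absolute constant $C_2$,

$$|S(t)|\le18\pi(h+1)^{3/2}\,2^{2h/3}\le C_2\,2^{3h/4}.$$

A task with $p_e^{l+1}\in(t-2^l,t]$ keeps $t$ in its window exactly when its sign is $-1$. A task with $p_e^{l+1}\in(t-2^{l+1},t-2^l]$ keeps it exactly when its sign is $+1$. Hence

$$\begin{aligned}N^l_{j,c}(t)&=\tfrac12N^{l+1}_{j,c}(t)+\tfrac12\big(S(t-2^l)-S(t)\big)\\&\le2^{l-L}n_{j,c}+\big(2^{-1/4}C_1+C_2\big)2^{3h/4}.\end{aligned}$$

Taking $C_1=C_2/(1-2^{-1/4})$ proves (1).

**Step 3: no interval is overloaded.** We claim that there is an absolute integer $C_0$ such that, for every column $j$ and integer interval $I$,

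$$\sum_{e\text{ in column }j:\ J_e\subseteq I}\rho_e\le C_0|I|.\tag{2}$$

If $|I|\ge2^L$, this follows from the load bound. Otherwise choose $l$ with $2^l\le|I|<2^{l+1}$. Each task in the sum has class at most $l$. Its window $J_e^l$ meets $I$ and contains a multiple of $2^l$, and at most four multiples can occur in this way. By (1), the sum is at most

$$4\sum_{c\le l}2^c\Big(2^{l-L}n_{j,c}+C_1\,2^{3(l-c)/4}\Big)\le4(1+7C_1)\,2^l.$$

This proves (2).

**Step 4: assigning slots.** Replace each integer time by $C_0$ consecutive slots. In each column we must give every task $\rho_e$ slots from its final window, using no slot twice.

For any set of tasks in the column, the union of their final windows splits into maximal intervals, and each window lies within one of them. Applying (2) to these intervals verifies Hall's condition. So the assignment exists, and it satisfies (S2). It satisfies (S1) by Step 1. Its length is at most $14C_02^L\le56C_0\Delta$. □

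### A.3 The Komlós Bound

For completeness we recall the argument of Karingula and Lovett (2026), which simplifies that of Guo et al. (2026).

Let $p$ be a probability density on $\mathbb R^N\times\{0,1\}^s$ with mean $\mu(p)$ and bounded support $\{p>0\}$. Shifts act on the first factor. We claim that if $\|p(\cdot+6v_i)-p\|_1\le2/3$ for all $i\le n$, then for some signs

$$\mu(p)+\sum_{i\le n}\epsilon_iv_i\in\operatorname{conv}\{p>0\}.$$

We induct on $n$, for all $s$ at once. The case $n=0$ is standard. For the step, put $v=3v_n$ and define

$$p'(x,0)=\tfrac12\max\{p(x+v),p(x-v)\},\qquad p'(x,1)=\tfrac12\min\{p(x+v),p(x-v)\}.$$

This is a probability density with mean $(\mu(p),\beta)$, where $\beta\ge1/3$. Sorting a pair of numbers does not increase $\ell_1$ distances, so $p'$ satisfies the hypothesis for $v_1,\dots,v_{n-1}$. By induction, for some $y=\mu(p)+\sum_{i<n}\epsilon_iv_i$, the point $(y,\beta)$ is a convex combination of points of $\{p'>0\}$.

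If $p'(x,1)>0$, both points $x\pm v$ lie in $\{p>0\}$. If $p'(x,0)>0$, at least one does. Hence there is $t_0$ with $|t_0|\le1-\beta\le2/3$ such that $y+tv\in\operatorname{conv}\{p>0\}$ whenever $|t-t_0|\le\beta$. One of $t=\pm1/3$ qualifies, which proves the claim.

Now take $M=9\pi$ and $p=f^2$, where $f(x)=\prod_{l\le N}M^{-1/2}\cos(\pi x_l/2M)$ on $[-M,M]^N$ and $f=0$ elsewhere. For $\|u\|_2\le6$,

$$\|p(\cdot+u)-p\|_1\le2\|f(\cdot+u)-f\|_2\le2\|u\cdot\nabla f\|_2=\pi\|u\|_2/M\le2/3.$$

Since $\mu(p)=0$, the claim places a signed sum in $[-M,M]^N$. □

## B PROOF OF THEOREM 2

**Proof of the "if" parts.** The sets $Z_{ij}=\{(i+j-2)\rho+1,\dots,(i+j-1)\rho\}$ form a schedule of length $(2K-1)\rho$, so Lemma 1 gives Item (i). For Item (ii), every matrix in $\mathcal B_\rho$ has rank at most $K^2\rho$, and we set all gates to one.

**The hard target.** Deleting rows and columns within the blocks preserves the ZipMoE-I form, so we may assume the blocks have order $K\rho$. Write $I_{K\rho}=(E_1\ \cdots\ E_K)$ with $E_j\in\mathbb R^{K\rho\times\rho}$, and let $T_{ij}=E_jE_i^\top$. Then $T\in\mathcal B_\rho$, and $T$ is a permutation matrix of order $K^2\rho$.

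**Proof of Item (ii) ("only if" part).** If $T_{ij}=a_{ij}U_iV_j$, every gate is nonzero. The matrix with blocks $U_iV_j$ has rank at most $r$. It also has the same support as $T$, so it is invertible. Thus $r\ge K^2\rho$.

**Proof of Item (i) ("only if" part).** Given matrices $N_{ij}\in\mathbb R^{\rho\times\rho}$, define $X_i\in\mathbb R^{\rho\times K\rho}$ and $Y_j\in\mathbb R^{K\rho\times\rho}$ by

$$(X_iE_j,\ E_i^\top Y_j)=\begin{cases}(I_\rho,\ N_{ij})&\text{if }i\le j,\\(N_{ij},\ I_\rho)&\text{if }i>j.\end{cases}$$

Then $X_iT_{ij}Y_j=N_{ij}$. By the implicit function theorem, for every $\hat W$ near $T$ the equations

$$X_i\hat W_{ij}Y_j=0\qquad(i,j\in[K])$$

have a solution $N$ that tends to zero as $\hat W\to T$.

Suppose $T\in\overline{\mathcal Z}(K,r)$, and take $\hat W_{ij}=a_{ij}U_iV_j$ with $\hat W$ sufficiently close to $T$. All gates are nonzero, so $(X_iU_i)(V_jY_j)=0$. Stack the matrices $X_iU_i$ vertically to form $G$, and place the matrices $V_jY_j$ side by side to form $H$. Then $GH=0$, so

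$$\operatorname{rank}G+\operatorname{rank}H\le r.$$

The matrices $a_{iK}X_iU_iV_K=X_i\hat W_{iK}$ are close to $E_i^\top$. Their stack is therefore invertible, and $\operatorname{rank}G\ge K\rho$. Likewise, for $j<K$ the matrices $a_{Kj}U_KV_jY_j=\hat W_{Kj}Y_j$ are close to $E_j$, so $\operatorname{rank}H\ge(K-1)\rho$. Hence $r\ge(2K-1)\rho$. □

## C PROOF OF THEOREM 3

**Proof of Item (i).** The rank of a block is at most its number of nonzeros, so $\Delta(W)\le kd/K$. Choose a power of two $K$ with $K\le(kd^2)^{1/3}<2K$, and set $r=\lceil Ckd/K\rceil$. Theorem 1 applies, and $2dr+K^2=O(k^{2/3}d^{4/3})$.

**Proof of Item (ii).** Put $s=kd$ and $t=\lceil\gamma s/2\rceil$. Call a set $S$ of $t$ matrix positions *reachable* if some $X$ in the image of $F$ satisfies $\|X\|_F\le2\sqrt s$ and $X_e\ge\gamma/4$ for all $e\in S$.

Suppose $\|X-P_k\|_F^2<(1-\gamma)s$ for some $X$ in the image. Then $\|X\|_F\le2\sqrt s$ and

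$$\sum_{e\in\operatorname{supp}P_k}(2X_e-X_e^2)>\gamma s.$$

Each term is at most one, and is at most $\gamma/2$ when $X_e<\gamma/4$. So the support of $P_k$ contains a reachable set.

We now count reachable sets. Let $\Pi$ be the orthogonal projection onto the span of all tensors $F(\theta)^{\otimes t}$. These tensors are polynomials of degree at most $Dt$ in $\theta$, so $\operatorname{rank}\Pi\le\binom{m+Dt}{Dt}$.

For each $t$-set $S$, let $b_S$ be the sum of the $t!$ standard basis tensors indexed by orderings of $S$, divided by $\sqrt{t!}$. The tensors $b_S$ are orthonormal. If $X$ witnesses that $S$ is reachable, then

$$\|\Pi b_S\|^2\ge\frac{\langle X^{\otimes t},b_S\rangle^2}{\|X\|_F^{2t}}\ge\frac{t!\,(\gamma/4)^{2t}}{(4s)^t}\ge\Big(\frac{\gamma^3}{128\,\mathrm e}\Big)^t.$$

Since $\sum_S\|\Pi b_S\|^2\le\operatorname{rank}\Pi$, at most $(128\,\mathrm e/\gamma^3)^t\binom{m+Dt}{Dt}$ sets are reachable.

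A uniform permutation matrix of order $n$ has ones in $u$ given positions with probability at most $(\mathrm e/n)^u$. So $P_k$ contains a given $t$-set with probability at most $(\mathrm ek/d)^t$. By a union bound, the probability that the test error is below $(1-\gamma)s$ is at most

$$\left[\frac{128\,\mathrm e^{D+2}}{\gamma^3}\cdot\frac kd\Big(1+\frac m{Dt}\Big)^D\right]^t\le\left[\frac{128\,\mathrm e^{D+2}}{\gamma^3}\Big(c^{1/D}+\frac{2c}{\gamma D}\Big)^D\right]^t.$$

For sufficiently small $c$ this is at most $2^{-t}$.

**Proof of Item (iii).** Every ZipMoE matrix has rank at most $Kr$. Its error on an orthogonal target is therefore at least $d-Kr$, so $Kr\ge\gamma d$. The number of parameters is at least

$$(2d+K^2)\,r\ge2\sqrt{2d}\,Kr\ge2\sqrt2\,\gamma d^{3/2}.$$

**Proof of Item (iv).** Let $b=d/K$. If $b>K$, the rank bound gives $r\ge b>\sqrt d$, so $2dr>2d^{3/2}$.

If $b\le K$, take the permutation $T$ of Appendix B with $b\times b$ blocks and $\rho=1$, and extend it by the identity. As shown there, $r\ge b^2$. Hence $2dr+K^2\ge2db^2+d^2/b^2\ge2d^{3/2}$. □

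## D PROOF OF THEOREM 4

Here every block has order $q$.

**Proof of Item (i).** List the ones of $P$ lexicographically by block row and block column, breaking ties arbitrarily. Give each the slot just after the largest slot used so far in its block row or block column, starting from slot 1. The result is a schedule for the rank table of $P$.

Set $\ell=11q$. If the schedule has length at least $\ell$, there is a chain of $\ell$ distinct ones in which each step fixes one block coordinate and does not decrease the other.

There are $2^{\ell-1}$ patterns of step types. For a pattern with $v$ vertical and $h=\ell-1-v$ horizontal steps, the number of sequences of blocks is at most

$$\frac{(K+\ell)^{v+1}}{(v+1)!}\cdot\frac{(K+\ell)^{h+1}}{(h+1)!}\le\frac{2^{\ell+1}(K+\ell)^{\ell+1}}{(\ell+1)!}.$$

There are at most $q^{2\ell}$ choices of positions within those blocks. Any $\ell$ distinct positions all hold ones with probability at most $(d-\ell)^{-\ell}$. The expected number of chains is therefore at most

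$$(K+\ell)\left(\frac{4\,\mathrm e\,(K+\ell)\,q^2}{\ell\,(d-\ell)}\right)^{\ell}.$$

The base tends to $4\mathrm e/11<1$, so the expectation tends to zero. Lemma 1 finishes the proof.

**Proof of Item (ii).** Merge the blocks into a $q\times q$ array of *cells*, each containing $q\times q$ blocks. A given block row has at least $n$ ones in a given cell with probability at most $\binom qnq^{-n}\le1/n!$. The same holds for block columns. There are $2d$ such events. With $n=\lceil\log d\rceil$, none occurs with probability tending to one, and we assume this from now on.

*A low-rank completion of each cell.* Say that two distinct ones in a cell *conflict* if the row of one meets the column of the other inside a nonzero block. Each one conflicts with at most $2n^2$ others. So the ones of each cell can be colored with $\rho=2n^2+1$ colors, with conflicting ones colored differently.

For cell $(I,J)$ and color $c$, let $u_c^{IJ}$ and $v_c^{IJ}$ be the indicator vectors of the rows and columns of the ones of that color. The matrix

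$$B_{IJ}=\sum_{c\in[\rho]}u_c^{IJ}(v_c^{IJ})^\top$$

agrees with $P$ on every nonzero block of the cell.

*Labels for the cells.* Fix a constant $\lambda>1$ and let $t=\lceil\log_\lambda q\rceil$. By the Minkowski–Hlawka theorem, some lattice in $\mathbb R^t$ has minimum distance one and covolume at most the volume of the unit ball. Averaging over translates gives a ball of radius $\lambda$ containing distinct lattice points $x_1,\dots,x_q$.

The set $Z=\{x_I+x_J\}$ lies in a ball of radius $2\lambda$, and its points are at distance at least one from each other. A volume comparison gives $|Z|\le(4\lambda+1)^t$.

*The weights.* Index the channels by $(z,c)\in Z\times[\rho]$, so that $r=\rho|Z|$. For $0<\eta<1$, define:

- the left factor on cell row $I$ in channel $(z,c)$ as $\eta^{\|z-2x_I\|^2}u_c^{IJ}$ if $z=x_I+x_J$ for some $J$, and zero otherwise;
- the right factor on cell column $J$ in channel $(z,c)$ as $\eta^{\|z-2x_J\|^2}v_c^{IJ}$ if $z=x_I+x_J$ for some $I$, and zero otherwise;
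- the gate of each nonzero block in cell $(I,J)$ as $\eta^{-2\|x_I-x_J\|^2}$, and all other gates as zero.

The parallelogram law gives

$$\|z-2x_I\|^2+\|z-2x_J\|^2-2\|x_I-x_J\|^2=2\|z-x_I-x_J\|^2.$$

On a nonzero block of cell $(I,J)$, the channels with $z=x_I+x_J$ therefore reproduce $B_{IJ}$, which equals $P$ there. Every other channel contributes at most $\eta^2$ to each entry. Zero blocks are exact. Thus $\|\hat W-P\|_F^2\le d^2r^2\eta^4$, and this bound equals $\varepsilon$ when $\eta^2=\sqrt\varepsilon/(dr)$.

Choose $\lambda$ so that $\log_\lambda(4\lambda+1)\le1+\delta$. Then $r=O_\delta(q^{1+\delta}\log^2d)$, and the layer has $O_\delta(d^{4/3+\delta})$ parameters. The entries of the factors are at most one, and the gates are at most $\eta^{-8\lambda^2}=(d/\varepsilon)^{O_\delta(1)}$. □
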